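# The Suboptimality of MPC for Constrained Positive Systems on Graphs Is NEXP-Hard to Approximate from Horizon Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For capacity-constrained positive systems on graphs with linear cost, model predictive control (MPC) without terminal conditions has explicit performance bounds once the horizon is long enough. We ask whether its performance can be computed or certified at shorter horizons. The data are written in binary, and the controller is assumed to be uniquely defined and to empty the network within a given time. For every fixed horizon $N\ge3$, deciding whether the worst-case ratio of closed-loop cost to optimal cost exceeds a threshold is NEXP-complete. On acyclic graphs with $n$ vertices, it is NEXP-hard even to tell a ratio of at least $2^n$ from one of at most $1+2^{-n}$. This unconditionally rules out a general method for certifying near-optimality by short, efficiently checkable certificates. For a given initial state, the problem is PSPACE-complete. The cause is that the closed loop can iterate, for any prescribed number of steps, any continuous piecewise affine self-map of a unit cube with integer coefficients. At horizon two, the closed loop is monotone and non-expansive.

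## I. Introduction

We study the cost incurred by model predictive control (MPC) without terminal conditions when it empties a network of buffers with limited storage and limited edge flows.

Without capacities, the infinite-horizon problem has an explicit solution [2], [3]. Schurig, Ohlin, Rantzer, Tegling and Findeisen [1] add capacities and compute a constant $\gamma^\star$ from the graph. By the estimates of [4], [5], a horizon of order $\gamma^\star\ln\gamma^\star$ then keeps the closed-loop cost within a factor of two of the optimum. They also point out that their horizon bound is conservative. Since $\gamma^\star$ grows with the ratio of storage to flow capacity, much shorter horizons are of interest. Can the graph structure be used to compute, or at least certify, the performance at the horizon actually in use?

There are reasons to expect so. The plant consists of integrators, the amount of commodity never increases, and every MPC step is a minimum-cost flow problem. The main contribution of this work is nevertheless a negative answer, for data written in binary.

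For each fixed $N\ge3$, we determine the complexity of the question on instances whose controller is unique and empties the network within a given time. Deciding whether the suboptimality exceeds a threshold is NEXP-complete over all initial states, and PSPACE-complete for one initial state. Hardness holds with an exponential gap, on networks whose optimal cost is easy to approximate. If the horizon is part of the input, hardness persists for $N\ge(\gamma^\star)^{1-\eta}$, for every fixed $\eta>0$. In this sense, the horizon of [1] is close to the shortest one at which performance can be certified efficiently in general.

The key mechanism is a transfer that the controller always plans for the next step and never carries out. Reserving storage for this transfer lets the closed loop negate and duplicate signals. At horizon two, no such amplification is possible.

Sum-of-squares and mixed-integer methods for verifying optimisation-based controllers are developed in [6], [7]. The closest negative result is that of Löfberg [8], who shows that global asymptotic stability of linear MPC with quadratic cost is undecidable. He places the dynamics of [9] in the plant matrices or in general polyhedral constraints. Inverse parametric optimisation [10] likewise uses general constraints to realise a given piecewise affine map. Neither freedom is available here, and our hard instances are all stable.

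Bounded-time reachability for general piecewise affine systems is studied in [11]. Chaos and undecidability are known for flow and queueing models under prescribed switching or priority rules [12], [13], whereas we have a single commodity and an optimising controller. Our result is similar in spirit to those showing that runs of the simplex method encode hard problems [14], [15]. We borrow the Cantor-set encoding of a tape from [16].

*Notation:* Vector inequalities hold element-wise, and $(a)_+=\max\{a,0\}$. The $j$-th iterate of a map $F$ is $F^j$. NEXP denotes nondeterministic time $2^{\mathrm{poly}}$, and PSPACE polynomial space. We refer to [17], [18] for complexity theory and to [19] for network flows.

## II. Problem Setup

We use the model of [1]. A directed graph has vertices $\mathcal V=\{1,\dots,n\}$ and a goal vertex $g$, reachable from every vertex. The dynamics are
$$x(t+1)=x(t)+Bu(t),$$
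where $B$ is the incidence matrix without the row of $g$. Thus $x_i$ is the content of vertex $i$, and $u_e$ is the flow on edge $e$.

Given capacities $\bar x>0$ and $\bar u>0$, let $\mathbb X=\{x\mid 0\le x\le\bar x\}$. A move $u$ is *admissible* at $x\in\mathbb X$ if $0\le u\le\bar u$, the total flow leaving each vertex $i$ is at most $x_i$, and $x+Bu\le\bar x$.

*Optimal Control Problem:* For weights $s>0$ and $r\ge0$, a sequence of admissible moves from $x(0)=x$ has the cost
$$J_N(x,u)=\sum_{t=0}^{N-1}\big(s^\top x(t)+r^\top u(t)\big),\qquad N\in\mathbb N\cup\{\infty\}.$$
Its infimum is $V_N(x)$. For finite $N$, this is a minimum-cost flow problem in the time-expanded graph.

*Model Predictive Control:* The feedback $\mu_N(x)$ is the first move of a minimiser of $J_N(x,\cdot)$. Let $J^{\rm cl}(x)$ be the infinite-horizon cost of the resulting closed loop. Our object of study is the exact suboptimality
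$$\rho_N=\sup_{x\in\mathbb X\setminus\{0\}}\frac{J^{\rm cl}(x)}{V_\infty(x)} .$$

An *instance* consists of the graph, the horizon $N$, rational data $(s,r,\bar x,\bar u)$ and an integer $T$, with all numbers written in binary. It is *regular* if the optimal first move is unique at every $x\in\mathbb X$, and the closed loop reaches the origin within $T$ steps from every $x\in\mathbb X$. Since $\|x(t)\|_1$ never increases, regularity implies global asymptotic stability on $\mathbb X$.

We treat regularity as a promise: algorithms may assume it, and our reductions must guarantee it. This excludes tie-breaking and instability as sources of difficulty.

## III. Certifying the Closed-Loop Performance

We first recall the known guarantee. Without capacities, an optimal feedback sends the entire content of each vertex $i$ to a successor $\nu(i)$ and empties the network within $n$ steps [3]. Consider those $\lambda\in(0,1]^n$ that satisfy, for all $i$,
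$$\lambda_i\bar x_i\le\bar u_{(i,\nu(i))},\qquad \sum_{j:\,\nu(j)=i}\lambda_j\bar x_j\le\lambda_i\bar x_i. \tag{1}$$
Put $\hat p_g=0$ and $\hat p_i=s_i/\lambda_i+r_{(i,\nu(i))}+\hat p_{\nu(i)}$. The constant $\gamma^\star$ of [1] is the minimum of $\max_i\hat p_i/s_i$ subject to (1).

**Theorem 1** ([1, Theorem 2 and Proposition 2]). *Let $\gamma=\gamma^\star>1$ and $N\ge2$. If*
$$\alpha_N=1-\frac{(\gamma-1)^N}{\gamma^{N-1}-(\gamma-1)^{N-1}}$$
*is positive, then $\rho_N\le1/\alpha_N$.*

In particular, $\rho_N\le2$ whenever $N\ge1+\gamma^\star\ln(2\gamma^\star)$. Our main result concerns shorter horizons.

**Theorem 2.** *Consider regular instances and rational thresholds $c>0$.*

*(i) For each fixed $N\ge3$, deciding whether $\rho_N>c$ is NEXP-complete. It is NEXP-hard to distinguish $\rho_N\ge2^n$ from $\rho_N\le1+2^{-n}$.*

*(ii) For each fixed $N\ge3$, deciding whether $J^{\rm cl}(x)>cV_\infty(x)$ for a given rational $x\in\mathbb X\setminus\{0\}$ is PSPACE-complete. It is PSPACE-hard to distinguish $J^{\rm cl}(x)\ge2^nV_\infty(x)$ from $J^{\rm cl}(x)\le(1+2^{-n})V_\infty(x)$.*

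*(iii) Fix $q\in\mathbb N$. If $N$ is part of the input, both gap problems remain hard on instances with $\gamma^\star\le N^{1+1/q}$.*

*The hard instances are acyclic, and their paths have at most five edges. On them, $\mu_N(x)$ is computable in polynomial time, and so is $V_\infty(x)$ up to relative error $2^{-n}$.*

We prove the upper bounds now. Hardness is established in Sections IV–VI.

*Proof of the upper bounds.* We first truncate the infinite-horizon problem. Let $c_0$ be the smallest capacity and $\bar J=T(s^\top\bar x+r^\top\bar u)$. The closed loop costs at most $\bar J$, so only controls of cost at most $\bar J$ matter for $V_\infty$. Each of them reaches a state with $\|x\|_1\le c_0$ by time $\bar J/(c_0\min_is_i)$. From there, the optimal feedback without capacities is admissible, and hence optimal. Therefore $V_\infty(x)$ is the minimum cost of reaching the origin by time
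$$T'=n+\lceil\bar J/(c_0\min\nolimits_is_i)\rceil ,$$
which is at most exponential in the input size.

For (i), write the MPC problem as a linear program in standard form. The state enters only its right-hand side, so dual feasibility of a basis does not depend on the state. Guess a dual feasible basis for each $t<T$. Require that basis $t$ be primal feasible at $x(t)$, and that its first move lead to $x(t+1)$. These linear constraints describe only closed-loop trajectories, and every closed-loop trajectory satisfies them for some guess. Add variables for an admissible control $u$ that steers $x(0)$ to the origin by time $T'$. Accept if the maximum of $J^{\rm cl}(x(0))-cJ_{T'}(x(0),u)$ is positive. This is a linear program of exponential size.

For (ii), scale the commodity so that $x$, $\bar x$ and $\bar u$ are integral. By flow integrality and uniqueness, all closed-loop moves are integral, so $J^{\rm cl}(x)$ can be accumulated in polynomial space. Some optimal control of length $T'$ is also integral and can be guessed one move at a time. Savitch's theorem, NPSPACE = PSPACE, finishes the proof. ∎

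Hardness for NEXP has consequences that need no unproven assumption.

**Corollary 1.** *Fix $N\ge3$ and consider regular instances. No polynomial-time algorithm always returns a number in $[\rho_N,2^{n-1}\rho_N]$. Moreover, consider any sound method of certifying $\rho_N<2^n$ by certificates of polynomial length that are checked in polynomial time. Then some instance with $\rho_N\le1+2^{-n}$ has no certificate.*

*Proof.* Otherwise, Theorem 2(i) gives coNEXP ⊆ NP. Then NEXP ⊆ coNP ⊆ EXP, so NEXP is closed under complement and is contained in NP. This contradicts the nondeterministic time hierarchy theorem [18]. ∎

The construction below amplifies small differences in the state. This requires $N\ge3$, as the next observation shows. Its proof combines standard arguments on parametric flows [20] and order-preserving maps [21].

**Proposition 1.** *If the optimal first move for $N=2$ is unique at every state, then $x\mapsto x^+=x+B\mu_2(x)$ is order-preserving and non-expansive in $\|\cdot\|_1$.*

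*Proof.* The move minimises $r^\top u+s^\top x^+$. This is a flow problem with supply $x_i$ at node $i$, arcs $i\to i'$, an arc $i\to j'$ for each edge $(i,j)$ (with $g'=g$), and arcs $j'\to g$ carrying $x_j^+$.

Let $x\le y$. Decompose the difference of the two optimal flows conformally into cycles and simple paths ending at $g$. The paths have total value $\|y-x\|_1$. A cycle could be added to one flow and subtracted from the other, so it would have zero cost and contradict uniqueness. Each path uses exactly one arc into $g$, in the forward direction. Hence $x^+\le y^+$ and $\|y^+-x^+\|_1\le\|y-x\|_1$. For unordered states, compare both with their element-wise minimum. ∎

## IV. Realising Circuits in Closed Loop

The goal of this section is to make the closed loop iterate a prescribed map. A *circuit* is an acyclic arrangement of the gates
$$0,\qquad \neg a=1-a,\qquad a\oplus b=\min\{1,a+b\}$$
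acting on $[0,1]$. By McNaughton's theorem [22], circuits compute exactly the continuous piecewise affine functions $[0,1]^k\to[0,1]$ with finitely many pieces and integer coefficients. On $\{0,1\}$, the gates $\neg$ and $\oplus$ are NOT and OR, so Boolean circuits are included.

As an intermediate model, a *cell system* has cells $v=1,\dots,\kappa$ with values $y_v\in[0,1]$. Cell $v$ has three *ports* $\mathsf A_v,\mathsf B_v,\mathsf C_v$, which carry $y_v$, $1-y_v$ and $y_v$. It also has a list $I(v)$ of at most two input ports. No port occurs more than once in all the lists together. The update map $\Psi$ replaces $y_v$ by $\min\{1,\sigma_v\}$, where $\sigma_v$ is the sum over the ports in $I(v)$. One port of type $\mathsf B$ that occurs in no list is the *output* $\mathsf O$.

**Example 1.** Take five cells with
$$I(2)=(\mathsf A_1),\quad I(3)=(\mathsf B_1),\quad I(4)=(\mathsf A_2,\mathsf C_2),\quad I(5)=(\mathsf A_3,\mathsf C_3),\quad I(1)=(\mathsf B_4,\mathsf B_5),$$
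and $\mathsf O=\mathsf B_2$. Three updates send $y_1$ to $(1-2y_1)_++(2y_1-1)_+=|2y_1-1|$.

We now turn a cell system into a network. Let $N\ge3$ and $H=2\kappa$. Choose integers $\theta\ge H+10$ and $M\ge2$, and a rational $\varepsilon\in(0,\tfrac14]$. The network has the following $n=8\kappa+3$ vertices.

| Vertex | Role | $s_i$ | $\bar x_i$ |
|---|---|---|---|
| $\mathsf R$ | reservoir | $\theta^5$ | $HM$ |
| $\mathsf P_v,\mathsf Q_v$ | feeders | $\theta^4$ | $1$ |
| $\mathsf Y_v$ | value | $\theta^3$ | $1$ |
| $\mathsf A_v,\mathsf B_v,\mathsf C_v$ | ports | $\theta^2$ | $1$ |
| $\mathsf D_v$ | decoy | $\theta^2-2$ | $1$ |
| $\mathsf S_v$ | slot | $\theta$ | $1$ |
| $\mathsf U,\mathsf Z$ | buffer, trap | $\theta$ | $M$ |

Each edge $e$ is assigned a *reward* $w_e$.

| Edge | $w_e$ |
|---|---|
| $\mathsf R\to$ the $h$-th feeder, $h=1,\dots,H$ | $4+h$ |
| $\mathsf P_v\to\mathsf B_v$ and $\mathsf P_v\to\mathsf C_v$ | $5$ and $6$ |
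| $\mathsf Q_v\to\mathsf Y_v$ and $\mathsf Q_v\to\mathsf S_v$ | $5$ and $6$ |
| $\mathsf Y_v\to\mathsf A_v$ | $5$ |
| first and second port of $I(v)$ $\to\mathsf S_v$ | $8$ and $7$ |
| $\mathsf O\to\mathsf U$ and $\mathsf O\to\mathsf Z$ | $7$ and $6$ |
| *decoy edges* $\mathsf A_v\to\mathsf D_v$, $\mathsf B_v\to\mathsf D_v$ | $4$ |
| *exits* to $g$ from all ports, $\mathsf D_v$, $\mathsf S_v$, $\mathsf U$, $\mathsf Z$ | $5$ |

The exits of $\mathsf U$ and $\mathsf Z$ have capacities $\frac12$ and $\varepsilon$. All other edges have capacity $1$. With $s_g=0$, define for $e=(i,j)$
$$d_e=s_i-s_j,\qquad r_e=(N-1)d_e-w_e. \tag{2}$$
A decoy edge has $d_e=2$ and $r_e=2(N-3)\ge0$. Every other edge has $d_e\ge\theta\ge w_e+2$, and so $r_e>0$. The graph is acyclic, and its paths have at most five edges. We call all vertices other than $\mathsf R,\mathsf U,\mathsf Z$ *inner*.

**Lemma 1.** *The optimal first moves at $x$ are the admissible moves $u$ that maximise*
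$$\Phi(u)=w^\top u+2\sum_v\min\{z_{\mathsf A_v}+z_{\mathsf B_v},\,1-z_{\mathsf D_v}\},\qquad z=x+Bu .$$

*Proof.* Since $s^\top x(t+1)=s^\top x(t)-d^\top u(t)$, (2) gives
$$J_N(x,u)=Ns^\top x-\sum_{t=0}^{N-1}(w-td)^\top u(t).$$
Fix the first move, and let $m_v$ be the $v$-th minimum in $\Phi$. For $t\ge2$, we have $w-td\le0$. For $t=1$, decoy edges have coefficient $2$, and all other edges have coefficient at most $-2$.

At $t=1$, the flow into $\mathsf D_v$ is at most $m_v$ plus the flow on the exit of $\mathsf D_v$. The terms with $t\ge1$ therefore sum to at most $2\sum_vm_v$. Equality is attained by sending $m_v$ into each $\mathsf D_v$ at $t=1$ and making no other transfer after the first move. ∎

This yields the MPC feedback explicitly, at every state.

**Lemma 2.** *At every $x\in\mathbb X$, the optimal first move is unique. With $z=x+B\mu_N(x)$, it has the following properties.*

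*(a) Every inner vertex sends out its entire content, and no decoy edge is used. The vertices $\mathsf R,\mathsf U,\mathsf Z$ send $\min\{x_{\mathsf R},H\}$, $\min\{x_{\mathsf U},\frac12\}$ and $\min\{x_{\mathsf Z},\varepsilon\}$.*

*(b) With $\sigma_v=\sum_{p\in I(v)}x_p$,*
$$z_{\mathsf A_v}=x_{\mathsf Y_v},\qquad z_{\mathsf B_v}=\min\{x_{\mathsf P_v},1-x_{\mathsf Y_v}\},\qquad z_{\mathsf C_v}=x_{\mathsf P_v}-z_{\mathsf B_v},$$
$$z_{\mathsf Y_v}=\big(x_{\mathsf Q_v}+\min\{1,\sigma_v\}-1\big)_+ .$$

*(c) The content of $\mathsf O$ goes to $\mathsf U$ as far as there is room, then to $\mathsf Z$ as far as there is room, and otherwise to $g$.*

*Proof.* Consider a maximiser of $\Phi$. The capacities of edges leaving inner vertices are redundant, since these vertices hold at most one unit. We work upwards from the goal.

Raising the flow on the exit of $\mathsf S_v$, $\mathsf D_v$, $\mathsf U$ or $\mathsf Z$ increases $\Phi$, so these flows are maximal. Sending content retained at a port to $g$ gains at least $5-2$ per unit. Redirecting flow from a decoy edge to the exit of the same port gains at least $5-4$ per unit. Hence ports retain nothing, decoy edges are unused, and $z_{\mathsf D_v}=0$.

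The vertices $\mathsf A_v$, $\mathsf C_v$ and $\mathsf Y_v$ each have a single incoming edge. Since ports retain nothing, any content retained at $\mathsf Y_v$ or $\mathsf P_v$ could be sent to $\mathsf A_v$ or $\mathsf C_v$, increasing $\Phi$. The same argument then applies to $\mathsf Q_v\to\mathsf Y_v$. Thus the feeders retain nothing, and $\mathsf R$ fills them in order of decreasing reward. This proves (a) and the formula for $z_{\mathsf A_v}$.

The remaining choices are independent of each other.

- The split at $\mathsf P_v$ maximises $-z_{\mathsf B_v}+2\min\{x_{\mathsf Y_v}+z_{\mathsf B_v},1\}$ over $0\le z_{\mathsf B_v}\le x_{\mathsf P_v}$. The unique maximiser is the one stated in (b).
- The unit of storage in $\mathsf S_v$ is shared by the first port of $I(v)$, the second port, and $\mathsf Q_v$. Compared with their alternative edges, they gain $3$, $2$ and $1$ per unit, so they are served in this order. The remaining content of $\mathsf Q_v$ goes to $\mathsf Y_v$.
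- Compared with its exit, $\mathsf O$ gains $2$ per unit sent to $\mathsf U$ and $1$ per unit sent to $\mathsf Z$. This gives (c).

Each choice is unique. ∎

By (a), the reservoir is empty at time $M$, and all inner vertices are empty at time $M+4$. The instance is therefore regular, with $T=M+4+\lceil M/\varepsilon\rceil$.

Let $t_{\mathsf R}=\lfloor x_{\mathsf R}(0)/H\rfloor$. The feeders are full for $1\le t\le t_{\mathsf R}$ and empty for $t\ge t_{\mathsf R}+2$. Write $y_v(t)=x_{\mathsf Y_v}(t)$. Whenever the feeders are full at times $t$ and $t+1$, part (b) gives
$$y(t+2)=\Psi(y(t)). \tag{3}$$

**Theorem 3.** *Given a circuit for $F\colon[0,1]^k\to[0,1]^k$, one can construct in polynomial time an integer $L$ and a cell system with $k$ distinguished cells, called registers, with the following properties. Take any $N\ge3$ and any $\theta,M,\varepsilon$ as above, and let $\xi(t)$ be the register entries of $y(t)$ in closed loop.*

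*(a) For every initial state,*
$$\xi(t+L)=F(\xi(t)),\qquad 1\le t\le t_{\mathsf R}+1-L .$$
*Moreover, $x_{\mathsf O}(t+1)\le1-\xi_k(t)$ for all $t$, and $x_{\mathsf O}(t+1)=0$ for $t\ge t_{\mathsf R}+2$.*

*(b) For every $\xi^0\in[0,1]^k$, there is an initial state with $(x_{\mathsf R},x_{\mathsf U},x_{\mathsf Z})=(HM,M,0)$ such that*
$$\xi(t)=F^{\lceil t/L\rceil}(\xi^0),\qquad 0\le t\le M+1 .$$
*If the last coordinate vanishes along the orbit of $\xi^0$, then $x_{\mathsf O}(t)=1$ for $0\le t\le M$. If $\xi^0\in\{0,1\}^k$, the initial state is integral and computable in polynomial time.*

*Proof.* A cell with an empty list computes $0$. A cell reading one $\mathsf B$-port negates. A cell reading one or two ports of type $\mathsf A$ or $\mathsf C$ copies or computes $\oplus$. Replace each input and each gate by a cell, and give every use of a value its own copy through a binary tree of copying cells.

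Insert further copying cells to obtain layers $0,\dots,\Delta$, each reading only from its predecessor. The inputs form layer $0$ and the outputs form layer $\Delta$. Identify these two layers, and take their cells as the registers. Then $\Psi^\Delta$ acts as $F$ on the registers, whatever the other values are. Registers feed only copying cells, so the $\mathsf B$-port of the last register is free and can serve as $\mathsf O$. With $L=2\Delta$, part (a) follows from (3) and Lemma 2(b).

For (b), let $y^0$ hold $\xi^0$ in the registers and the intermediate values computed from $\xi^0$ in the other layers. The registers of $\Psi^j(y^0)$ hold $F(\xi^0)$ for $1\le j\le\Delta$, and hence $F^{\lceil j/\Delta\rceil}(\xi^0)$ for all $j\ge0$. Load $y^0$ into the vertices $\mathsf Y_v$ and the corresponding port values into the ports. Fill the feeders, and leave slots and decoys empty. The feeders are then full for $0\le t\le M$. Thus $y(1)=\Psi(y^0)$, and (3) gives $y(t)=\Psi^{\lceil t/2\rceil}(y^0)$ for $t\le M+1$. The statement on $x_{\mathsf O}$ follows from the initial state and Lemma 2(b). ∎

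## V. Bounding the Closed-Loop Cost

We now convert the output signal into a gap in performance. The buffer $\mathsf U$ absorbs a short signal, unless it starts so full that the optimal cost is already large. A persistent signal overflows into the trap $\mathsf Z$, which drains very slowly.

Given an integer $E\ge1$, we choose
$$\delta=2^{-n-3},\qquad \theta=\frac{6E}{\delta^2},\qquad M=\theta^4\lceil N^{1/3}\rceil,\qquad \varepsilon=\frac{12E^2}{\delta^2M^2}. \tag{4}$$
These values meet the requirements of Section IV, and they satisfy $\delta\theta\ge H+36$ and $M\ge2E$. Their binary length is polynomial in $n$, $\log E$ and $\log N$.

For $c>0$, let $\psi_c(a)=\sum_{t\ge0}(a-ct)_+$. This is the accumulated content of a vertex that starts at $a$ and drains at rate $c$. The slope of $\psi_c$ at $a$ lies in $[1,1+a/c]$, and
$$\max\Big\{a,\frac{a^2}{2c}\Big\}\le\psi_c(a)\le a+\frac{a^2}{2c}. \tag{5}$$

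**Lemma 3.** *Let $0<c\le1$ and $a(t+1)=(a(t)-c)_++b(t)$, where $a(0)\ge0$, $b(t)\ge0$ and $\zeta=\sum_tb(t)\le E$. Then*
$$\sum_{t\ge0}a(t)\le(1+\delta)\psi_c(a(0))+\frac{3E\zeta}{\delta c}.$$

*Proof.* For $a,b\ge0$, we have $\psi_c(a+b)\ge a+\psi_c((a-c)_++b)$. This follows from the definition if $a\ge c$, and from the lower bound on the slope otherwise. Taking for $b$ the inflow still to come and telescoping gives $\sum_ta(t)\le\psi_c(a(0)+\zeta)$.

By the upper bound on the slope, this is at most $\psi_c(a(0))+\zeta+\zeta(a(0)+\zeta)/c$. Now use $\zeta a(0)\le\delta a(0)^2/2+\zeta^2/(2\delta)$, together with (5) and $\zeta\le E$. ∎

Both the optimal and the closed-loop cost will be compared with the explicit function
$$W(x)=(N-1)s^\top x+\sum_{i\text{ inner}}s_ix_i+\theta^5\psi_H(x_{\mathsf R})+\theta\psi_{1/2}(x_{\mathsf U})+\theta\psi_\varepsilon(x_{\mathsf Z}).$$
Note that $W(x)\ge s^\top x$.

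**Proposition 2.** *For any cell system and the parameters (4), the following hold.*

*(a) $(1-\delta)W(x)\le V_\infty(x)\le(1+\delta)W(x)$ for all $x\in\mathbb X$.*

*(b) If the closed loop from $x$ satisfies $\sum_tx_{\mathsf O}(t)\le E$, then $J^{\rm cl}(x)\le(1+2^{-n})V_\infty(x)$.*

*(c) If $(x_{\mathsf R},x_{\mathsf U},x_{\mathsf Z})=(HM,M,0)$ and the closed loop from $x$ satisfies $x_{\mathsf O}(t)=1$ for $0\le t<M$, then $J^{\rm cl}(x)\ge2^nV_\infty(x)$.*

*(d) $\gamma^\star\le\theta^{13}N$.*

*Proof.* (a) Under any control of finite cost, $x(t)\to0$, so $\sum_td^\top u(t)=s^\top x$. By (2),
$$J_\infty(x,u)=(N-1)s^\top x+\sum_ts^\top x(t)-\sum_tw^\top u(t). \tag{6}$$
The rewards along a path sum to at most $H+36$. The last sum in (6) therefore lies between $0$ and $(H+36)\|x\|_1\le\delta s^\top x$. The vertices $\mathsf R,\mathsf U,\mathsf Z$ drain at rates at most $H,\frac12,\varepsilon$, so the first two terms sum to at least $W(x)$. This gives the lower bound.

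In closed loop, the reservoir contributes exactly $\theta^5\psi_H(x_{\mathsf R})$ to $\sum_ts^\top x(t)$. Commodity spends one step at each inner vertex it enters, and $s$ drops by a factor of at least $\theta$ along every edge used. Visits to inner vertices after time $0$ thus cost at most $(2/\theta)s^\top x\le\delta W(x)$.

Now follow the closed loop, but send the content of $\mathsf O$ directly to $g$. This control is admissible, and nothing enters $\mathsf U$ or $\mathsf Z$. By (6), it costs at most $(1+\delta)W(x)$.

(b) Let $\zeta_{\mathsf U},\zeta_{\mathsf Z}\le E$ be the total closed-loop inflows to $\mathsf U$ and $\mathsf Z$. The preceding estimates and Lemma 3 give
$$J^{\rm cl}(x)\le(1+2\delta)W(x)+\frac{6\theta E\zeta_{\mathsf U}}{\delta}+\frac{3\theta E\zeta_{\mathsf Z}}{\delta\varepsilon}.$$
Commodity passing through $\mathsf O$ starts at a vertex with $s_i\ge\theta^2$. Hence the second term, which equals $\delta\theta^2\zeta_{\mathsf U}$, is at most $\delta s^\top x\le\delta W(x)$.

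If $\zeta_{\mathsf Z}>0$, then $\mathsf U$ is full at some time, by Lemma 2(c). Its initial content is then at least $M-E\ge M/2$, and (5) gives $W(x)\ge\theta M^2/4$. By (4), the third term is at most $\delta\theta M^2/4\le\delta W(x)$. Altogether,
$$J^{\rm cl}(x)\le\frac{1+4\delta}{1-\delta}V_\infty(x)\le(1+8\delta)V_\infty(x).$$

(c) During the first $M$ steps, $\mathsf U$ stays full. The trap receives $\frac12$ per step and releases at most $\frac14$, so $x_{\mathsf Z}(M)\ge M/4$. By (5), $J^{\rm cl}(x)\ge\theta M^2/(32\varepsilon)$.

On the other hand, (5) gives $W(x)\le(N+M)s^\top x$, and $s^\top x\le\theta^5nM$. Using $V_\infty\le2W$, $M^3\ge\theta^{12}N$ and $N+M\le2\theta^4N$, we obtain
$$\frac{J^{\rm cl}(x)}{V_\infty(x)}\ge\frac{\delta^2M^3}{768E^2n\theta^4(N+M)}\ge\frac{\delta^2\theta^4}{1536E^2n}\ge\frac{1}{2n\delta^6}\ge2^n .$$

(d) Let $n_i$ count the vertices whose $\nu$-path contains $i$, including $i$ itself. The choice $\lambda_i\bar x_i=\varepsilon n_i/n$ satisfies (1), and $1\le1/\lambda_i\le nHM/\varepsilon$. The $\nu$-path from $i$ has at most five edges, $s$ decreases along it, and its edge costs sum to at most $(N-1)s_i$. Hence
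$$\gamma^\star\le N+\frac{5nHM}{\varepsilon}\le N+n^2M^3\le N+8n^2\theta^{12}N\le\theta^{13}N. \qquad ∎$$

## VI. Encoding Hard Problems

It remains to choose the circuit. We reduce from succinct satisfiability. The input is a Boolean circuit $\Gamma(j,i,\beta)$, where $j$ and $i$ are $m$-bit integers and $\beta$ is a bit. It states whether setting variable $i$ to $\beta$ satisfies clause $j$. We call $\Gamma$ *satisfiable* if there is $\pi\in\{0,1\}^{2^m}$ such that, for each $j$, some $i$ has $\Gamma(j,i,\pi_i)=1$. Succinct 3SAT is a special case, so deciding this is NEXP-hard [17, Chapter 20].

Since $\rho_N$ involves all initial states, we must control every orbit of the circuit, including those that encode no assignment.

**Proposition 3.** *From $\Gamma$, one can compute in polynomial time a circuit $F\colon[0,1]^k\to[0,1]^k$ and an integer $T_1$ in binary with the following properties. If $\Gamma$ is satisfiable, the last coordinate is $0$ along some orbit of $F$. Otherwise, the last coordinate of $F^t(\xi)$ is $1$ for all $\xi\in[0,1]^k$ and all $t\ge T_1$.*

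*Proof.* The coordinates are a tape $a$, a working copy $h$, the $2m$ bits of a counter $2^mj+i$, a flag $\varphi$, and finally a fault level $f$.

Write $b\odot b'=\neg(\neg b\oplus\neg b')=(b+b'-1)_+$. The digit read from $h$ is
$$\beta=(h\odot h)\oplus\big((h\oplus h)\odot h\big)=\min\{1,(3h-1)_+\}.$$
If $\beta=0$, then $3h-2\beta=h\oplus h\oplus h$. If $\beta=1$, then $3h-2\beta=h\odot h\odot h$. A bit $c$ selects between two real values through $(c\odot b)\oplus(\neg c\odot b')$.

We can therefore build a circuit of polynomial size that acts as follows whenever $\beta$, $\varphi$ and the counter bits lie in $\{0,1\}$. It computes $\varphi'=\varphi\vee\Gamma(j,i,\beta)$ and the indicator $e$ of $i=2^m-1$. It keeps $a$, increments the counter modulo $4^m$, and sets
$$(h,\varphi)\leftarrow\begin{cases}(3h-2\beta,\ \varphi')&\text{if } e=0,\\ (a,\ 0)&\text{if } e=1.\end{cases}$$
For all inputs, the fault level is updated by
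$$f\leftarrow f\oplus f\oplus\chi,\qquad \chi=(e\odot\neg\varphi')\oplus\bigoplus_c\min\{c,1-c\},$$
where $c$ ranges over $\beta$, $\varphi$ and the counter bits. This is a circuit, since $\min\{c,1-c\}=c\odot\neg(c\odot c)$.

Suppose that $\pi$ satisfies $\Gamma$. Start with $a=h=\sum_{i=0}^{2^m-1}2\pi_i3^{-i-1}$ and all other coordinates zero. In each pass over $i$, the digits read are $\pi_0,\pi_1,\dots$, and $\varphi'=1$ at the end of the pass. Thus $\chi=f=0$ forever.

Now let $\Gamma$ be unsatisfiable, and put $T_0=2^m+4^m$. Let $\Sigma(\xi)$ be the sum of $\chi$ over the first $T_0$ iterations from $\xi$. Suppose that $\Sigma(\xi)=0$. Then $\beta$, $\varphi$ and the counter bits are Boolean throughout. Within $2^m$ iterations, $(h,\varphi)$ is reset to $(a,0)$. The next $4^m$ iterations contain one complete pass for each $j$. All these passes start from $h=a$ and so read the same digits, and each ends with $\varphi'=1$. These digits satisfy $\Gamma$, a contradiction. Hence $\Sigma>0$ on the whole cube.

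We next bound $\Sigma$ away from zero. If the circuit has $G$ gates, then $T_0$ iterations use $GT_0$ gates. For each gate $b\oplus b'$, choose one of the inequalities $b+b'\le1$ and $b+b'\ge1$. These choices cover the cube by polytopes on which every gate is affine in $\xi$ with integer coefficients. Each gate at most doubles the largest $\ell_1$-norm of a coefficient vector. The polytopes are thus defined by integer inequalities whose normals have $\ell_1$-norm at most $2^{GT_0}$.

By Cramer's rule and Hadamard's inequality, the coordinates of any vertex have a common denominator of at most $2^{kGT_0}$. On each polytope, $\Sigma$ is positive and affine with integer coefficients, and it attains its minimum at a vertex. Hence $\Sigma\ge2^{-kGT_0}$.

After $T_0$ iterations, $f\ge\min\{1,\Sigma\}$. From then on, $f$ at least doubles in each iteration until it equals $1$, where it stays. We can take $T_1=(1+kG)T_0$. ∎

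*Proof of hardness in Theorem 2.* For (i), apply Theorem 3 to the circuit of Proposition 3, and use the parameters (4) with $E=LT_1+2$. This produces a regular instance in polynomial time.

If $\Gamma$ is satisfiable, Theorem 3(b) and Proposition 2(c) give $\rho_N\ge2^n$.

If $\Gamma$ is unsatisfiable, take any initial state. Every $t$ with $LT_1+1\le t\le t_{\mathsf R}+1$ has the form $t_0+jL$ with $1\le t_0\le L$ and $j\ge T_1$. By Theorem 3(a), $\xi_k(t)=1$ and hence $x_{\mathsf O}(t+1)=0$. We also have $x_{\mathsf O}(t+1)=0$ for $t\ge t_{\mathsf R}+2$. Thus $\sum_tx_{\mathsf O}(t)\le E$, and Proposition 2(b) gives $\rho_N\le1+2^{-n}$.

For (ii), take a Boolean circuit mapping $\{0,1\}^m$ to itself, together with a starting point. Deciding whether the first bit ever equals $1$ along the orbit is PSPACE-hard, because the circuit can describe one step of a polynomial-space Turing machine. Append a coordinate $f$ with initial value $0$ and update $f\leftarrow f\oplus\xi_1$. Then either $f=0$ forever, or $f=1$ from iteration $T_1=2^m$ on. Take $E=LT_1+2$ and the integral initial state of Theorem 3(b). Proposition 2(c) applies in the first case and Proposition 2(b) in the second. Since PSPACE is closed under complement, hardness follows.

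For (iii), note that $\theta$ does not depend on $N$. The horizon $N=\theta^{13q}$ has polynomially many digits, and Proposition 2(d) gives $\gamma^\star\le N^{1+1/q}$.

The final assertions of the theorem follow from the construction, Lemma 2 and Proposition 2(a). ∎

**Remark 1.** These are worst-case statements. The reductions use numbers of exponential magnitude, and the edge costs (2) are tuned to the horizon. In (i), the initial state that witnesses poor performance has exponentially many digits, whereas (ii) needs only integral states.

## VII. Numerical Example

We illustrate the construction with the cell system of Example 1. Take $N=3$, $\theta=20$, $M=60$ and $\varepsilon=\frac14$, which gives a network with $43$ vertices. Start with a full reservoir, full feeders, $x_{\mathsf Y_1}=\frac17$, and all other vertices empty. Lemma 2 gives the following exact values.

| $t$ | Vertices | Contents |
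|---|---|---|
| 0 | $\mathsf Y_1$ | $1/7$ |
| 1 | $\mathsf A_1,\mathsf B_1$ | $1/7,\ 6/7$ |
| 2 | $\mathsf Y_2,\mathsf Y_3$ | $1/7,\ 6/7$ |
| 3 | $\mathsf A_2,\mathsf C_2,\mathsf A_3,\mathsf C_3$ | $1/7,\ 1/7,\ 6/7,\ 6/7$ |
| 4 | $\mathsf Y_4,\mathsf Y_5$ | $2/7,\ 1$ |
| 5 | $\mathsf B_4,\mathsf B_5$ | $5/7,\ 0$ |
| 6 | $\mathsf Y_1$ | $5/7$ |

Sampled every six steps, $x_{\mathsf Y_1}$ follows the inverted tent map $y\mapsto|2y-1|$ while the reservoir lasts. Here it cycles through $\frac17,\frac57,\frac37$.

Next, compare the initial contents $x_{\mathsf Y_1}=1$ and $x_{\mathsf Y_1}=1-2^{-10}$. At $t=60$, the vertex $\mathsf Y_1$ is full in the first case and empty in the second. A perturbation of one buffer has grown by a factor of $1024$, although the graph is acyclic and both trajectories reach the origin in finite time. By Proposition 1, no uniquely defined MPC law of horizon two behaves in this way.

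## VIII. Conclusions

We determined the complexity of evaluating MPC without terminal conditions on capacity-constrained positive systems on graphs, for regular instances with binary data. For every fixed horizon $N\ge3$, the threshold problem is NEXP-complete over all initial states and PSPACE-complete for a given one. The horizon of order $\gamma^\star\ln\gamma^\star$ from [1] guarantees a factor of two. By contrast, under the condition $N\ge(\gamma^\star)^{1-\eta}$ alone, near-optimal and exponentially suboptimal closed loops cannot be told apart efficiently.

Three cases remain open: horizon two, data written in unary, and vanishing edge costs. The last would need a different mechanism, since our construction uses edge costs to separate planned transfers from executed ones.
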